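# The Price of Resale in Trilevel Demand-Side Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trilevel demand-side management model of Aussel, Brotcorne, Lepaul and von Niederhäusern, a supplier offers personalized time-of-use prices to clients who may trade with each other. The optimistic value assumes that nobody resells. The semi-optimistic value assumes that all the energy of a time slot is bought through the client with the lowest price. We determine how far apart these values can be.

We assume convex production costs with no fixed part, and marginal costs not exceeding the competitor's prices. We also assume that the competitor's tariff is common to all clients and is either flat or mild in an explicit sense. Then the semi-optimistic value is at least 3/4 of the optimistic one, and this bound is attained. The guarantee is achieved by a single tariff offered to all clients, which for linear costs is given by a formula that uses no consumer data. When the number of time slots is part of the input, approximating either value within any constant factor larger than 3/4 is NP-hard, even with one aggregator, linear costs and a flat competitor's tariff. Without the condition on the competitor's tariff, the two values can differ by an arbitrarily large factor.

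*Keywords:* OR in energy, Demand-side management, Trilevel programming, Price discrimination, Approximation algorithms

## 1. Introduction

Time-of-use prices let an electricity supplier move demand towards the hours in which production is cheap. Consumers differ in flexibility, so the supplier would like to give each of them a different discount. If the consumers can trade, however, a discount meant for one of them can be used to buy energy for all.

Aussel et al. (2020) model this situation with three levels. A supplier competes with a rival whose prices are known, and sells to local agents and aggregators. The aggregators reward end users for shifting their loads, as in Gkatzikis et al. (2013). Two formulations of the supplier's problem are proposed, a *revisited optimistic* one without resale and a *semi-optimistic* one with resale. Both are solved to local optimality, and the two computed profits turn out to be close.

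We ask whether this closeness is forced by the model: **what fraction of the optimistic profit can resale destroy?** We also ask what fraction can be secured in polynomial time.

The closest results concern price discrimination. Malueg & Snyder (2006) show that personalized prices can outperform a common price by a factor equal to the number of markets. Bergemann et al. (2022) prove a sharp guarantee of 1/2 for one product, when the profit functions are concave and have a common support. For several products, Gallego & Berbeglia (2021) obtain, under substitution conditions, a factor that is logarithmic in the dispersion of the personalized prices. These results do not settle our question. There are many time slots, and the profit made on an aggregator need not be concave, since the aggregator ignores small discounts.

On the computational side, Jacquet et al. (2024) prove APX-hardness for a quadratically regularized model of contract choice. Bulaich Mehamdi et al. (2026) prove convergence to critical points for a time-of-use model with quadratic inconvenience. We know of no approximation guarantee for the trilevel model.

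We show that both questions have the answer suggested by a simple rule: *in each slot, give back one quarter of the amount by which the margin exceeds the smallest margin.* Under assumptions (A1) and (A2) of Section 2, which cover a competitive supplier facing a flat tariff, we prove the following.

- This common tariff earns at least 3/4 of the optimistic value, for any number of slots, local agents, aggregators and end users (Proposition 1).
- The semi-optimistic value can be exactly 3/4 of the optimistic value (Proposition 2).
- Unless P = NP, no polynomial-time algorithm has a better constant guarantee for either problem, even for linear costs and with full knowledge of the consumers (Proposition 4).

Proposition 3 shows that (A2) cannot be dropped.

Some of our tools come from elsewhere. The constant arises from completing a square in a variational inequality, as in the proof by Correa et al. (2008) of the 4/3 bound of Roughgarden & Tardos (2002) for selfish routing. Rogerson (2003) obtains a factor 3/4 for simple procurement contracts with quadratic disutility. Lowering the prices of unsold products up to indifference is a standard device for linear demand, see Gallego & Berbeglia (2021). Our reduction starts from a theorem of Feldman et al. (2009) on learning conjunctions.

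Section 2 recalls the model, and Section 3 proves the guarantee. Section 4 establishes its limits. Section 5 applies it to the instances of Aussel et al. (2020).

## 2. Problem formulation

Let $H$ be the set of time slots. The *clients* of the supplier are the local agents and the aggregators. The *consumers* are the local agents and the end users. Each consumer $j$ is served through one client $x(j)$, which is either $j$ itself or its aggregator.

Consumer $j$ has a base demand $d_j^0\ge 0$, of total $W_j>0$, and inconvenience coefficients $v_j^h>0$. Its consumption lies in
$$K_j=\Big\{d\in\mathbb R^H_+ : \sum_h d^h=W_j\Big\}.$$
We put $W=\sum_j W_j$ and
$$b_j^h=\frac1{2v_j^h},\qquad \|s\|_j^2=\sum_h \frac{(s^h)^2}{b_j^h},\qquad (B_ju)^h=b_j^h\left(u^h-\frac{\sum_k b_j^ku^k}{\sum_k b_j^k}\right).$$

The competitor offers one tariff $\bar p$ to all clients. We write the supplier's prices for client $x$ as $p_x=\bar p-\delta_x$, and call $\delta_x$ the *discount*. As in Aussel et al. (2020), ties are broken in favor of the supplier.

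### 2.1. Local agents

A local agent $j$ facing prices $p$ minimizes $p\cdot d+F_j(d)$ over $K_j$, where
$$F_j(d)=\sum_h v_j^h(d^h-d_j^{h,0})^2=\tfrac12\|d-d_j^0\|_j^2 .$$

### 2.2. Aggregators and end users

An end user $j$ who is offered rewards $r\ge0$ maximizes $r\cdot d-\frac12\|d-d_j^0\|_j^2$ over $K_j$. The aggregator minimizes its energy bill plus the rewards that it pays. This problem separates over its end users.

The end user chooses $d$ exactly when there is a number $\mu$ such that $r^h\le \mu+(d^h-d_j^{h,0})/b_j^h$ for all $h$, with equality when $d^h>0$. Nonnegative rewards satisfying these conditions exist exactly when $\mu\ge\max_h(d_j^{h,0}-d^h)/b_j^h$. The least payment that induces $d$ is therefore
$$F_j(d)=\sum_h \frac{d^h(d^h-d_j^{h,0})}{b_j^h}+W_j\max_h\frac{d_j^{h,0}-d^h}{b_j^h}. \tag{1}$$
This is the reduction in Proposition 1 of Aussel et al. (2020).

For both kinds of consumer, the response to a discount $\delta\in\mathbb R^H$ is thus
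$$d_j(\delta)=\operatorname*{argmin}_{d\in K_j}\ (\bar p-\delta)\cdot d+F_j(d). \tag{2}$$
It is unique by strong convexity. It does not change when the same constant is added to all the coordinates of $\delta$.

### 2.3. Electricity supplier

The supplier chooses prices $0\le p_x\le\bar p$. Write $d_j=d_j(\delta_{x(j)})$ and $D=\sum_j d_j$, and let $c^h$ be the production cost in slot $h$. The revisited optimistic and semi-optimistic problems, as solved in Section 5.1 of Aussel et al. (2020), have the values
$$z^{o}=\max_{(p_x)}\ \sum_j p_{x(j)}\cdot d_j-\sum_h c^h(D^h),$$
$$z^{so}=\max_{(p_x)}\ \sum_h\Big(\min_x p_x^h\Big)D^h-\sum_h c^h(D^h).$$
If all clients receive the same tariff $q$, the two objectives take the same value, denoted by $\Pi(q)$. Hence
$$\Pi(q)\le z^{so}\le z^o .$$

We use two assumptions.

**(A1)** *Competitive case.* Each $c^h$ is convex and differentiable on $[0,W]$, with $c^h(0)=0$ and $0\le (c^h)'\le\bar p^h$.

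**(A2)** *Mild competitor's tariff.* For every consumer $j$, we have $d_j^0-B_j\bar p\ge0$.

The vector $d_j^0-B_j\bar p$ is what consumer $j$ would choose if it faced $\bar p$ directly and had no sign constraints. Assumption (A2) always holds when $\bar p$ is flat, since then $B_j\bar p=0$. More generally, it holds when $\bar p^h-\min_k\bar p^k\le 2v_j^hd_j^{h,0}$ for all $h$ and $j$.

## 3. From personalized prices to a common tariff

Consider the strongly convex program
$$(Q)\qquad \min_{d_j\in K_j}\ \sum_jF_j(d_j)+\sum_h\Big(\tfrac34\,\bar p^hD^h+\tfrac14\,c^h(D^h)\Big),\qquad\text{where } D=\sum_j d_j .$$
Let $(\hat d_j)$ be its solution and $\hat D=\sum_j\hat d_j$. Define the margins
$$m^h=\bar p^h-(c^h)'(\hat D^h).$$
Let $m_{\min}$ and $m_{\max}$ be the smallest and largest of them. Put $\sigma=m_{\min}/m_{\max}$, with $\sigma=1$ if $m_{\max}=0$. The *quarter tariff* is
$$q^h=\bar p^h-\tfrac14\,(m^h-m_{\min}). \tag{3}$$
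Finally, let
$$Z=\sum_h\big(\bar p^h\hat D^h-c^h(\hat D^h)\big).$$

For linear costs $c^h(t)=k^ht$, we have $m=\bar p-k$, so (3) requires no information about the consumers. For convex quadratic costs, $(Q)$ becomes a convex quadratic program once a variable is introduced for each maximum in (1). It can then be solved in polynomial time.

**Proposition 1.** *Under (A1) and (A2), the quarter tariff is feasible and*
$$\frac{3+\sigma}{4}\,Z\ \le\ \Pi(q)\ \le\ z^{so}\ \le\ z^o\ \le\ Z .$$
*In particular, $z^{so}\ge\Pi(q)\ge\frac34z^o$.*

The proof rests on an inequality for a single consumer, which we establish first.

**Lemma 1.** *Let $j$ be a local agent or an end user with $d_j^0-B_j\bar p\ge0$. For all $\delta\in\mathbb R^H_+$ and $y\in\mathbb R^H$,*
$$4\,y\cdot\big(d_j(\delta)-d_j(y)\big)\le\delta\cdot d_j(\delta).$$

*Proof of Lemma 1.* We drop the index $j$, so that $W$ stands for $W_j$ in this proof. Set $\gamma=1$ for a local agent and $\gamma=2$ for an end user. In both cases, $F-\frac\gamma2\|\cdot\|^2$ is convex. Put $d=d(\delta)$ and $\Delta=d-d(y)$.

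The optimality conditions of (2) give $\lambda\in\mathbb R$ and $\nu,\tau\in\mathbb R^H_+$ such that $\nu\cdot d=0$, $\sum_h\tau^h=(\gamma-1)W$, and
$$\bar p^h-\delta^h-\nu^h+\frac{\gamma d^h-d^{h,0}-\tau^h}{b^h}=\lambda\qquad\forall h\in H. \tag{4}$$
For a local agent, $\tau=0$. For an end user, $(-\tau^h/b^h)_h$ is a subgradient of the last term of (1).

Put $u=\delta+\nu\ge0$. Then (4) is also the optimality condition for the discount $u$, with zero multipliers for the sign constraints. Hence $d=d(u)$. Moreover, $u\cdot d=\delta\cdot d$.

*A lower bound on the cost of the discount.* The coordinates of $\gamma d-d^0-\tau$ sum to zero. Multiplying (4) by $b^h$ and summing over $h$ therefore shows that $\lambda$ is the $b$-weighted mean of $\bar p-u$. Substituting this value in (4) gives
$$\gamma d=(d^0-B\bar p)+\tau+Bu .$$
The first two terms on the right are nonnegative, and so is $u$. Thus
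$$\delta\cdot d=u\cdot d\ \ge\ \frac{u\cdot Bu}{\gamma}. \tag{5}$$

*An upper bound on its effect.* Applying strong convexity at the two minimizers $d(u)$ and $d(y)$, and adding, gives
$$(u-y)\cdot\Delta\ge\gamma\|\Delta\|^2 .$$
Let $\hat u$ be the $b$-weighted mean of $u$, so that $u\cdot Bu=\sum_hb^h(u^h-\hat u)^2$. Since $\sum_h\Delta^h=0$, the Cauchy–Schwarz inequality gives
$$u\cdot\Delta=\sum_h(u^h-\hat u)\Delta^h\le\sqrt{u\cdot Bu}\;\|\Delta\| .$$
Therefore
$$y\cdot\Delta\le\sqrt{u\cdot Bu}\;\|\Delta\|-\gamma\|\Delta\|^2\le\frac{u\cdot Bu}{4\gamma}. \tag{6}$$
The lemma follows from (5) and (6). □

The presence of an aggregator costs a factor 2 in (5), and gains the same factor in (6). This is why the third level does not change the constant.

*Proof of Proposition 1.* Put $\kappa^h=(c^h)'(\hat D^h)$. By (A1), $0\le m\le\bar p$, and so $0\le q\le\bar p$.

The optimality conditions of $(Q)$ say that $\hat d_j$ minimizes $F_j(d)+\frac14(3\bar p+\kappa)\cdot d$ over $K_j$. As $\frac14(3\bar p+\kappa)=\bar p-m/4$, this means that
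$$\hat d_j=d_j(m/4).$$
Adding a constant to the discount has no effect, so $\hat d_j$ is also the response to $q$.

Let
$$\Gamma=\kappa\cdot\hat D-\sum_hc^h(\hat D^h).$$
Convexity and $c^h(0)=0$ give $\Gamma\ge0$. By definition, $Z=m\cdot\hat D+\Gamma$.

Consider any feasible discounts $(\delta_x)$, with responses $d_j$ and total $D$. By convexity, $\sum_hc^h(D^h)\ge\kappa\cdot D-\Gamma$. The optimistic objective is therefore at most
$$\sum_j(m-\delta_{x(j)})\cdot d_j+\Gamma .$$
Lemma 1 with $y=m/4$ gives $(m-\delta_{x(j)})\cdot d_j\le m\cdot\hat d_j$ for every $j$. Summing over $j$ proves $z^o\le Z$.

The profit of the quarter tariff is
$$\Pi(q)=Z-\tfrac14\big(m\cdot\hat D-m_{\min}W\big)=\tfrac34Z+\tfrac14\big(\Gamma+m_{\min}W\big).$$
Finally, $\Gamma+m_{\min}W\ge\sigma(\Gamma+m_{\max}W)\ge\sigma Z$. □

The proof never uses the fact that the end users of an aggregator share a tariff. The bound $Z$ thus remains valid for a supplier who could give each aggregator a separate tariff for each of its end users.

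## 4. Limits of the guarantee

### 4.1. Optimistic versus semi-optimistic

**Proposition 2.** *There is an instance satisfying (A1) and (A2), with two slots and two local agents, for which $z^o=3/2$ and $z^{so}=9/8$. Hence the worst-case value of $z^{so}/z^o$ under (A1) and (A2) is exactly $3/4$.*

*Proof.* Take $\bar p=(1,1)$, unit costs $k=(0,1)$, base demands $(1,0)$ and $(0,1)$, and all inconvenience coefficients equal to $1/8$. Under a discount $\delta$, the second agent moves the amount $2(\delta^1-\delta^2)$, truncated to $[0,1]$, into slot 1.

Give no discount to the first agent and the discount $(1/2,0)$ to the second. The optimistic profit is $1+1/2$, so $z^o\ge3/2$.

In the semi-optimistic problem, let $t\in[0,1]$ be the largest discount offered in slot 1. Slot 2 brings no positive profit, and $D^1\le1+2t$. The profit is at most
$$(1-t)(1+2t)\le 9/8 .$$
Proposition 1 forces equality in both bounds. □

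In this instance, the tariff $\bar p-\theta m$ earns $(1-\theta)(1+\min\{1,2\theta\})$ for $\theta\in[0,1]$. This equals $9/8$ only at $\theta=1/4$. No other fraction can replace one quarter in (3).

### 4.2. Steep competitor's tariffs

The next example adapts the phenomenon of Malueg & Snyder (2006) to load shifting.

**Proposition 3.** *For every $n\ge1$ and $\varepsilon\in(0,1)$, there is an instance satisfying (A1), with two slots and $n$ local agents, such that*
$$z^o\ge n\qquad\text{and}\qquad z^{so}\le1+\frac{4\varepsilon}{1-\varepsilon}.$$

*Proof.* Take $\bar p=(2,1)$ and $k=(1,1)$. Agent $j\in\{1,\dots,n\}$ has base demand $(4\varepsilon^{-j},0)$ and $v_j^1=v_j^2=\varepsilon^{2j}/16$. If $p^1\ge p^2$, its consumption in slot 1 is
$$4\varepsilon^{-j}\big(1-(p^1-p^2)\varepsilon^{-j}\big)_+ .$$
The prices $(1+\varepsilon^j/2,\,1)$ earn a profit of 1 on agent $j$. Hence $z^o\ge n$.

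In the semi-optimistic problem, slot 2 brings no positive profit. Let $1+w$ be the lowest price in slot 1. We may assume $w>0$, since otherwise the profit is nonpositive. Every agent then faces $p^1-p^2\ge w$, so the profit is at most
$$\sum_j4t_j(1-t_j)_+,\qquad t_j=w\varepsilon^{-j}.$$
Among the indices with $t_j<1$, the largest contributes at most 1. The others contribute at most $4(\varepsilon+\varepsilon^2+\cdots)$ in total. □

### 4.3. Computational complexity

An algorithm that reads the consumer data might be expected to have a better guarantee than formula (3). In the worst case it does not.

**Proposition 4.** *Let $\rho>3/4$ be fixed, and let the number of slots be part of the input. It is NP-hard to approximate $z^o$, or $z^{so}$, within the factor $\rho$. This holds even with one aggregator, no local agent, $\bar p^h=1$ for all $h$, and linear costs with $k^h\in\{0,1\}$.*

We use the following theorem of Feldman et al. (2009). See also Theorem 1.1 of Feldman et al. (2012), which extends it from conjunctions to halfspaces.

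> For every fixed $\varepsilon>0$, given a list of points of a Boolean cube with labels in $\{0,1\}$, it is NP-hard to distinguish between two cases: some conjunction of literals agrees with at least a fraction $1-\varepsilon$ of the labels, or every conjunction of literals agrees with at most a fraction $1/2+\varepsilon$ of them.

*Proof of Proposition 4.* Fix a rational $\varepsilon\in(0,1/4)$ such that
$$\rho\,(3/4-3\varepsilon)>9/16+3\varepsilon .$$
Consider a list of $M$ labelled points, and let $U$ be the set of literals. Replace each point by the nonempty set of literals that it makes false. Let $\mathcal S$ be the list of sets coming from the label 0, and $\mathcal T$ the list coming from the label 1. For $X\subseteq U$, put
$$\mathrm{hit}(X)=\#\{S\in\mathcal S:S\cap X\ne\emptyset\},\qquad \mathrm{miss}(X)=\#\{T\in\mathcal T:T\cap X=\emptyset\}.$$
The conjunction of the literals in $X$ agrees with exactly $\mathrm{hit}(X)+\mathrm{miss}(X)$ labels. We may assume
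$$|\mathcal S|\le(1/2+\varepsilon)M,$$
since otherwise $X=U$ rules out the second case of the theorem.

*The instance.* Let $H=U\cup\{h_0,h_1\}$, $n=|H|$ and $\eta=\varepsilon^2/n$. The unit cost is 1 in slot $h_0$ and 0 in all other slots. Write $e_h$ for the unit vector of slot $h$. The aggregator has $M$ end users, each with total demand 1:

- for each $T\in\mathcal T$, a user with base demand $e_{h_1}$, with $b^h=1/\eta$ on $T\cup\{h_1\}$ and $b^h=\eta$ elsewhere;
- for each $S\in\mathcal S$, a user with base demand $e_{h_0}$, with $b^{h_0}=4$, $b^h=1/\eta$ on $S$, and $b^h=\eta$ elsewhere.

This instance has polynomial size and satisfies (A1) and (A2). There is only one client, so $z^o=z^{so}$. We call this value $z$.

When the base demand is a unit vector and $W_j=1$, formula (1) reduces to $F_j(d)=\|d-d_j^0\|_j^2$. Dropping the index, each user's response $d$ to $\delta\in[0,1]^H$ therefore maximizes $\delta\cdot d-\|d-d^0\|^2$ over the simplex. First-order optimality in the direction $d^0-d$ gives
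$$\delta\cdot d\ \ge\ \delta\cdot(d-d^0)\ \ge\ 2\|d-d^0\|^2. \tag{7}$$
The supplier's profit on this user is $g=1-d^{h_0}-\delta\cdot d$. We write $g_T$ and $g_S$ for the two kinds of user, and put $\delta_A=\max_{h\in A}\delta^h$.

**Claim 1.** *For every $\delta\in[0,1]^H$,*
$$g_T\le1-\delta_T+\varepsilon\qquad\text{and}\qquad g_S\le\int_0^{\delta_S}(2-4t)_+\,dt+\varepsilon .$$

*Proof.* For the user $T$, compare $d$ with $e_h$, where $h\in T$ has the largest discount. This gives $\delta\cdot d\ge\delta_T-2\eta$. The first bound follows, since $2\eta\le\varepsilon$.

For the user $S$, put $s=1-d^{h_0}$ and $O=H\setminus(S\cup\{h_0\})$. By (7), $\delta\cdot d\ge s^2/2$, so
$$g_S\le\psi(s):=s-s^2/2 .$$
The second inequality in (7) also gives
$$\frac{s^2}2+\frac2\eta\sum_{h\in O}(d^h)^2\ \le\ \delta_S\,s+\sum_{h\in O}d^h .$$
Since $t-2t^2/\eta\le\eta/8$ for all $t$, we obtain $s(s-2\delta_S)\le n\eta/4=\varepsilon^2/4$. Hence $s\le2\delta_S+\varepsilon/2$.

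The function $\psi$ is nondecreasing and 1-Lipschitz on $[0,1]$. Therefore $g_S\le\psi(\min\{1,2\delta_S\})+\varepsilon/2$, and $\psi(\min\{1,2\delta_S\})$ is the stated integral. This proves Claim 1.

**Claim 2.** *Let $X\subseteq U$, and let $\delta$ equal $1/2$ on $X$ and $0$ elsewhere. Then every user brings a nonnegative profit. Moreover, $g_T\ge1-\varepsilon$ if $T\cap X=\emptyset$, and $g_S\ge1/2-\varepsilon$ if $S\cap X\neq\emptyset$.*

*Proof.* No price is below the unit cost, which gives the first statement.

Suppose $T\cap X=\emptyset$, and let $L$ be the consumption of the user $T$ outside $T\cup\{h_1\}$. By (7) and Cauchy–Schwarz,
$$\frac{2L^2}{n\eta}\le\delta\cdot d\le \frac L2 .$$
Thus $L\le n\eta/4\le\varepsilon$, and $g_T\ge1-L\ge1-\varepsilon$.

Suppose $h\in S\cap X$, and again put $s=1-d^{h_0}$. Comparing $d$ with $e_h$ gives
$$\frac s2-\frac{s^2}4\ \ge\ \delta\cdot d-\|d-d^0\|^2\ \ge\ \frac14-\eta .$$
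Hence $(1-s)^2\le4\eta$, and $g_S\ge s/2\ge1/2-\sqrt\eta\ge 1/2-\varepsilon$. This proves Claim 2.

*First case.* Suppose $\mathrm{hit}(X)+\mathrm{miss}(X)\ge(1-\varepsilon)M$ for some $X$. Claim 2 and $\mathrm{hit}(X)\le|\mathcal S|$ give
$$z\ \ge\ \mathrm{miss}(X)+\tfrac12\mathrm{hit}(X)-\varepsilon M\ \ge\ (1-\varepsilon)M-\tfrac12|\mathcal S|-\varepsilon M\ \ge\ (3/4-3\varepsilon)M .$$

*Second case.* Suppose $\mathrm{hit}(X)+\mathrm{miss}(X)\le(1/2+\varepsilon)M$ for all $X$. Given $\delta\in[0,1]^H$, put $X_t=\{h\in U:\delta^h>t\}$. By Claim 1, the total profit is at most
$$\int_0^1\Big(\mathrm{miss}(X_t)+(2-4t)_+\,\mathrm{hit}(X_t)\Big)dt+\varepsilon M .$$
Since $(2-4t)_+\le1+(1-4t)_+$, the integrand is at most $\big(1+(1-4t)_+\big)(1/2+\varepsilon)M$. As $\int_0^1(1-4t)_+\,dt=1/8$, we get
$$z\ \le\ \tfrac98(1/2+\varepsilon)M+\varepsilon M\ \le\ (9/16+3\varepsilon)M .$$

By the choice of $\varepsilon$, any number in $[\rho z,z]$ distinguishes the two cases. □

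## 5. Numerical results

All the competitive instances of Aussel et al. (2020) with stated data have linear costs and the flat competitor's price 0.14 €/kWh. Proposition 1 therefore applies to them without any optimization. The guarantees in Table 1 hold for all base demands and all inconvenience coefficients.

| Data in Aussel et al. (2020) | Unit costs | Quarter tariff | Lower bound on $\Pi(q)/z^o$ and $z^{so}/z^o$ |
|---|---|---|---|
| Sensitivity tests, Section 5.1.1 | (0.02, 0.06, 0.05) | (0.13, 0.14, 0.1375) | 11/12 |
| Comparison example, Section 5.1.2 | (0.01, 0.05, 0.08) | (0.1225, 0.1325, 0.14) | 45/52 |
| Table B.3 | (0.02, 0.06, 0.06, 0.03) | (0.13, 0.14, 0.14, 0.1325) | 11/12 |

*Table 1: Guarantees that do not depend on the consumers.*

The closeness of the two profits observed in that paper is thus a property of the global optima as well.

When the consumers are known, $Z$ gives a sharper certificate. Their Instance 4 uses the first three slots of Table B.3, with $v=0.0004$. It has two local agents with base demand $(4,14,14)$ and two end users with base demand $(0.4,1.4,1.4)$.

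Under the quarter tariff, each local agent consumes $(37/3,\,59/6,\,59/6)$. Moving $s$ units of an end user into slot 1 costs the aggregator $0.0012\,s\,(0.4+s)$ in rewards. The marginal cost stays below the discount 0.01, so each end user consumes $(3.2,0,0)$. We obtain
$$6.564=\Pi(q)\le z^{so}\le z^o\le Z<6.875 .$$
The quarter tariff is therefore certified to earn more than 95% of both global optima. Copying the competitor's prices earns 5.984.

## 6. Conclusion

For a competitive supplier facing a flat or mild tariff, resale destroys at most one quarter of the optimistic profit, and this loss can occur. One common tariff secures the remaining three quarters. With linear costs it needs no consumer data, and no polynomial-time algorithm has a better constant worst-case guarantee unless P = NP.

Our hardness proof uses an aggregator, whose end users necessarily share a tariff. We do not determine the approximation threshold of the semi-optimistic problem when all the clients are local agents. We also leave open how the worst-case ratio deteriorates as the competitor's tariff moves from the regime of Proposition 1 to that of Proposition 3.
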